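\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sec}{\mathcal{S}}
\newcommand{\Cyc}{\mathcal{C}}

\begin{document}

\title{The number of relevant directions in Principal Component Analysis of Gaussian data is a sum of independent Bernoulli variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the number $N_+$ of eigenvalues of a real Wishart matrix that exceed a fixed threshold, for centred Gaussian data with an arbitrary positive definite covariance $\Sigma$. For every dimension and sample size, we prove that $N_+$ is distributed as a sum of independent Bernoulli variables, whose parameters increase with $\Sigma$ and interlace under rank-one changes of $\Sigma$. The law of $N_+$ is therefore log-concave, and it obeys a local Gaussian law whenever its variance diverges. It also has monotone likelihood ratio in $\Sigma$, although the joint law of the eigenvalues does not. Hence the Bayesian comparison of two ordered models through $N_+$ always reduces to a cut-off. These results follow from a theorem on the signature of a fixed quadratic form on a uniformly random subspace, which also covers the Gaussian orthogonal ensemble with an arbitrary external source. The proof is a two-point maximum principle.
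\end{abstract}

\maketitle

Principal Component Analysis (PCA) replaces a large table of measurements by its projection on the directions along which the measurements vary most. If $N$ quantities are observed $M$ times and stored in an $M\times N$ matrix $\mathbf X$, these directions are the leading eigenvectors of $\mathbf W=\mathbf X^T\mathbf X$. The user has to decide how many to keep. Rules of the Kaiser--Guttman type~\cite{KG} keep those whose eigenvalue exceeds a threshold $N\zeta$. Their number $N_+$ is random, and it may be large even when the data are pure noise.

Majumdar and Vivo~\cite{MV} proposed to read the observed $N_+$ as evidence about the model behind the data. Suppose that the rows of $\mathbf X$ are independent centred real Gaussian vectors, with a covariance that equals $\Sigma_i$ with prior probability $\pi_i$. Writing $\PP_\Sigma(n)$ for the probability that $N_+=n$ under the covariance $\Sigma$, we have
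\begin{equation}
\mathrm{Prob}(\Sigma_i\,|\,N_+=n)=\frac{\pi_i\,\PP_{\Sigma_i}(n)}{\sum_j\pi_j\,\PP_{\Sigma_j}(n)} .
\label{bayes}
\end{equation}
With a Coulomb gas method they found the large $N$ form of one term in this formula, the null likelihood $\PP_I(n)$, for $M-N$ bounded. It has a Gaussian peak of variance $\pi^{-2}\ln N$ and tails that decay exponentially in $N^2$.

Using \eqref{bayes} requires the other terms as well, and two questions arise. What does the law of $N_+$ look like when the variables are correlated? And is a larger value of $N_+$ always stronger evidence for a larger covariance? Any decision of the form ``accept a signal if $N_+$ is large enough'' takes a positive answer to the second question for granted.

The available exact information concerns ensembles with an explicit eigenvalue density. For a determinantal process with a Hermitian kernel, such as the complex Wishart ensemble with $\Sigma=I$, counts are sums of independent Bernoulli variables~\cite{HKPV}. This explains their Gaussian fluctuations~\cite{CL} and underlies the limit theorems for $N_+$ in \cite{Dal,DE}. A Pfaffian version is given in \cite{Kargin}. For the classical $\beta$ ensembles, see the recent preprints \cite{indep} on independent random variables and individual eigenvalues and \cite{CMNN} on the cumulants of counts. The case $\Sigma\propto I$ is such an ensemble, and we claim no novelty for it. For real data with general $\Sigma$, however, the eigenvalue density contains an integral over the orthogonal group~\cite{James}, and no determinantal or Pfaffian description is known. It is classical that the eigenvalues increase stochastically with $\Sigma$~\cite{ADG}, but this does not order the ratios in \eqref{bayes}. The usual route to such an ordering is total positivity of the density~\cite{PO}, which can fail for real matrices~\cite{Richards}, and which fails here already for $N=2$.

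In this Letter we answer both questions, for all $\Sigma$, $M$, $N$ and $\zeta$, without using the eigenvalue density.

We begin with the statements. Put $K=\min(M,N)$, and write $\Sigma\preceq\tilde\Sigma$ when $\tilde\Sigma-\Sigma$ is positive semidefinite.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let the rows of $\mathbf X$ be independent centred real Gaussian vectors with positive definite covariance $\Sigma$, and let $\zeta>0$. There are numbers $1>p_1\ge\dots\ge p_K>0$ such that}
\begin{equation}
\sum_{n=0}^K\PP_\Sigma(n)\,z^n=\prod_{j=1}^K(1-p_j+p_jz).
\label{product}
\end{equation}
\emph{Each $p_j$ is nonincreasing in $\zeta$. If $\Sigma\preceq\tilde\Sigma$ and $\tilde\Sigma-\Sigma$ has rank $r$, then}
\begin{equation}
p_j(\Sigma)\le p_j(\tilde\Sigma)\quad(j\le K),\qquad
p_{j+r}(\tilde\Sigma)\le p_j(\Sigma)\quad(j\le K-r).
\label{order}
\end{equation}

\medskip
Thus $N_+$ has the law of the number of heads in $K$ independent tosses of biased coins, despite the strong repulsion between the eigenvalues. This is an identity in law at one threshold. It does not assign a coin to each eigenvalue.

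\medskip
\noindent\textbf{Corollary.} \emph{In the setting of Theorem 1, let $\mu$ and $\Delta$ be the mean and the variance of $N_+$.}

(i) \emph{For $0<n<K$,}
\[
\PP_\Sigma(n)^2\ge\Big(1+\frac1n\Big)\Big(1+\frac1{K-n}\Big)\PP_\Sigma(n-1)\,\PP_\Sigma(n+1).
\]

(ii) \emph{With an absolute constant $C$, for all integers $n$ and all $x>0$,}
\[
\Big|\PP_\Sigma(n)-\frac{e^{-(n-\mu)^2/2\Delta}}{\sqrt{2\pi\Delta}}\Big|\le\frac C\Delta,
\qquad
\mathrm{Prob}(|N_+-\mu|\ge x)\le2\exp\Big(-\frac{x^2}{2\Delta+2x/3}\Big).
\]

(iii) \emph{Let $\Psi(n)=\sup_{s\in\R}\,(sn-\ln\E\, e^{sN_+})$. For $0\le n\le K$,}
\[
(1+3K)^{-1/2}\,e^{-\Psi(n)}\le\PP_\Sigma(n)\le e^{-\Psi(n)} .
\]

(iv) \emph{If $\Sigma\preceq\tilde\Sigma$ and $\tilde\Sigma-\Sigma$ has rank $r$, then}
\begin{equation}
\frac{\PP_\Sigma(n+1)}{\PP_\Sigma(n)}\le
\frac{\PP_{\tilde\Sigma}(n+1)}{\PP_{\tilde\Sigma}(n)}\le
\frac{\PP_\Sigma(n+1-r)}{\PP_\Sigma(n-r)},
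\label{mlr}
\end{equation}
\emph{where the first inequality holds for $0\le n<K$ and the second for $r\le n<K$.}

(v) \emph{There are independent positive random variables $\eta_1,\dots,\eta_K$ such that, for each $n\le K$ separately, the $n$-th largest eigenvalue of $\mathbf W$ has the law of the $n$-th largest $\eta_j$.}

\medskip
By (ii), the Gaussian peak of the null model persists along any sequence of models with $\Delta\to\infty$. No limiting spectrum, aspect ratio or regularity at the threshold is needed. By (iii), replacing the constraint $N_+=n$ by a real Lagrange multiplier, as one does for the Coulomb gas, costs at most a factor $\sqrt{1+3K}$ for any population.

Part (iv) answers the second question: the Bayes factor $\PP_{\tilde\Sigma}(n)/\PP_\Sigma(n)$ is nondecreasing in $n$. This remains true for pure noise $\Sigma=I$ against any mixture of covariances $\tilde\Sigma\succeq I$, whatever the number and the strengths of the factors. The Bayes decision based on $N_+$ is therefore a cut-off. By the Neyman--Pearson lemma, the randomized upper-tail test calibrated on $\PP_I$ is uniformly most powerful against all $\tilde\Sigma\succeq I$, among tests that use only $N_+$. Moreover, \eqref{mlr} bounds the logarithmic slope of every $r$-factor likelihood on both sides by slopes of the null likelihood.

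The eigenvalues themselves do not have this monotonicity. Take $N=2\le M$, population eigenvalues $\sigma_1>\sigma_2$, sample eigenvalues $\lambda_1>\lambda_2$, and put $y_i=1/2\sigma_i$. The factor of the density $f$ that couples the two spectra is $e^{-(y_1+y_2)(\lambda_1+\lambda_2)/2}I_0(x)$, where $x=(y_2-y_1)(\lambda_1-\lambda_2)/2$ and $I_k$ denotes the modified Bessel function. Hence
\[
\frac{\partial^2\ln f}{\partial y_1\,\partial\lambda_2}
=-\frac12+\frac x2\Big(1-\frac{I_1(x)^2}{I_0(x)^2}\Big)=\frac1{16x^2}+O(x^{-3}).
\]
For large $x$, a larger $\lambda_2$ thus favours a \emph{smaller} $\sigma_1$.

Theorem 1 is a limiting case of a geometric result. Let $\nu(A)$ be the number of strictly positive eigenvalues of a real symmetric matrix $A$. If $A$ is $d\times d$ and $Z$ is an $M\times d$ matrix of independent standard Gaussian variables, with $M\le d$, then $\nu(ZAZ^T)$ is the positive index of the quadratic form $A$ on the row space of $Z$. This is a uniformly random $M$-dimensional subspace of $\R^d$.

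\medskip
\noindent\textbf{Theorem 2.} \emph{For every real symmetric $d\times d$ matrix $A$ and every $M\le d$, the variable $\nu(ZAZ^T)$ is distributed as a sum of $M$ independent Bernoulli variables, with parameters $1\ge p_1(A)\ge\dots\ge p_M(A)\ge0$. If $\tilde A=A+vv^T$ with $v\in\R^d$, then}
\begin{equation}
p_1(\tilde A)\ge p_1(A)\ge p_2(\tilde A)\ge\dots\ge p_M(\tilde A)\ge p_M(A).
\label{interlace}
\end{equation}

\medskip
Another limit of Theorem 2 shows that $\nu(G+H)$ is a sum of independent Bernoulli variables, with parameters nondecreasing in $H$, when $G$ is drawn from the Gaussian orthogonal ensemble and $H$ is any fixed real symmetric matrix. For $H=0$ this is the index studied in \cite{MNSV}.

We now prove Theorem 2. Fix $z$ with $\operatorname{Im}z>0$, let $\varphi=\arg z\in(0,\pi)$, and define
\[
u_M(A)=\E\,z^{\nu(ZAZ^T)},\qquad u_0(A)=1,\qquad
\Sec=\{w\ne0:\ 0\le\arg w\le\varphi\}.
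\]
The number $u_M(A)$ depends only on the spectrum $a=(a_1\ge\dots\ge a_d)$ of $A$, so we also write $u_M(a)$. It is unchanged when $A$ is multiplied by a positive scalar. The sector $\Sec$ is convex, lies in an open half-plane, and is preserved by $w\mapsto z/w$. We shall prove by induction on $d$ that, for all $z$, $M\le d$, $A$ and $v$,
\begin{equation}
u_M(A)\ne0\qquad\text{and}\qquad \frac{u_M(A+vv^T)}{u_M(A)}\in\Sec .
\label{sector}
\end{equation}
For $M=0$ this is trivial. For $M=d$ we have $u_M(A)=z^{\nu(A)}$, and the ratio is $1$ or $z$. This settles $d\le1$. From now on $d\ge2$, and we assume \eqref{sector} in all dimensions below $d$.

Carrying an interlacing statement through an induction is a standard way to locate zeros~\cite{HL,MSS}. Here a Schur complement will give the first half of \eqref{sector}, and will confine the argument of the ratio to $[-\varphi,\varphi]$. The difficulty is its sign, without which the induction cannot continue. We obtain the sign from a maximum principle for a function of two spectra. Doubling the variables in this way is a known device for elliptic and parabolic equations~\cite{twopoint}.

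We use the following linear algebra~\cite{HJ}. Two lists $a,\tilde a$ are the spectra of some $A$ and $A+vv^T$ if and only if
\[
\tilde a_1\ge a_1\ge\tilde a_2\ge\dots\ge\tilde a_d\ge a_d .
\]
We then call $(a,\tilde a)$ an \emph{interlacing pair}. All the inequalities are strict when $v$ is a cyclic vector of $A$. Appending the same numbers to both lists preserves interlacing. A list $a'$ is the spectrum of the compression of $A$ to some hyperplane if and only if $a_1\ge a'_1\ge a_2\ge\dots\ge a'_{d-1}\ge a_d$. Finally, $\nu$ is invariant under congruence, and is additive over an invertible diagonal block and its Schur complement.

\medskip
\noindent\textbf{Lemma 1.} \emph{Let $1\le M\le d'\le d$, let $A$ be a symmetric $d'\times d'$ matrix, and let $A'$ be its compression to a hyperplane. Then $u_M(A)/u_{M-1}(A')\in\Sec$.}

\smallskip
\noindent\emph{Proof.} The case $A=0$ is trivial, so let $A\neq0$. We may take the hyperplane to be spanned by the first $d'-1$ coordinate vectors. Rotate $\R^M$ so that the last column of $Z$ points along the first axis. The other columns remain standard Gaussian and independent of it. The first row is now a vector $x$ with a density. The remaining rows form a matrix $(Z',0)$, where $Z'$ is standard Gaussian of size $(M-1)\times(d'-1)$ and independent of $x$.

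Put $\alpha=x^TAx$, which is almost surely nonzero, and let $w$ consist of the first $d'-1$ coordinates of $Ax$. Then
\[
ZAZ^T=\begin{pmatrix}\alpha&(Z'w)^T\\ Z'w&Z'A'Z'^T\end{pmatrix},
\]
and taking the Schur complement of $\alpha$ gives
\[
\frac{u_M(A)}{u_{M-1}(A')}=\E\left[z^{\mathbf 1\{\alpha>0\}}\,\frac{u_{M-1}(A'-ww^T/\alpha)}{u_{M-1}(A')}\right].
\]
By the induction hypothesis, the bounded variable in brackets lies in $\Sec$ when $\alpha<0$, and in $z/\Sec=\Sec$ when $\alpha>0$. Its mean therefore lies in $\Sec$. \hfill$\square$

\medskip
Fix $1\le M\le d-1$. Lemma 1 shows that $u_M(A)\neq0$ in dimension $d$. Since $A$ and $A+vv^T$ have the same compression to $v^\perp$, it also shows that
\begin{equation}
\Big|\arg\frac{u_M(A+vv^T)}{u_M(A)}\Big|\le\varphi .
\label{twosided}
\end{equation}
It remains to prove that this ratio has nonnegative imaginary part. We first do so at the boundary of the space of invertible spectra. Call an ordered list in $[-\infty,\infty]^d$ \emph{admissible} if at most $M$ of its entries are infinite and at most $d-M$ are zero.

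\medskip
\noindent\textbf{Lemma 2.} \emph{Let $(a^{(k)},\tilde a^{(k)})$ be interlacing pairs without zero entries, converging to admissible lists $a$ and $\tilde a$. Suppose that some entry of $a$ or $\tilde a$ is $0$ or $\pm\infty$. Then, along a subsequence, $u_M(\tilde a^{(k)})/u_M(a^{(k)})$ converges to a point of $\Sec$.}

\smallskip
\noindent\emph{Proof.} Let $a$ have $q_\pm$ entries equal to $\pm\infty$, put $q=q_++q_-$, and let $a^\circ$ list its finite entries. For any sequence with an admissible limit we have
\begin{equation}
u_M(a^{(k)})\longrightarrow z^{q_+}\,u_{M-q}(a^\circ).
\label{limit}
\end{equation}
To see this, consider the form $\sum_ia_i^{(k)}\xi_i\xi_i^T$, where the $\xi_i$ are the columns of $Z$. The $q\le M$ columns with diverging coefficients are almost surely linearly independent. Choose a basis of $\R^M$ made of $q$ vectors dual to them and an orthonormal basis of their orthogonal complement.

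In this basis the upper $q\times q$ block is a diagonal matrix with the diverging entries, plus a bounded matrix. Its inverse tends to zero, and it eventually has $q_+$ positive eigenvalues. The off-diagonal block stays bounded. The lower block converges to $Z^\circ\operatorname{diag}(a^\circ)Z^{\circ T}$, with $Z^\circ$ standard Gaussian of size $(M-q)\times(d-q)$. This matrix is almost surely invertible, because $a^\circ$ has at least $M-q$ nonzero entries. The Schur complement and bounded convergence give \eqref{limit}.

Suppose first that some entry of $a$ or $\tilde a$ is infinite. By interlacing, $\epsilon_+=\tilde q_+-q_+$ and $\epsilon_-=q_--\tilde q_-$ belong to $\{0,1\}$. With $m=M-q_+-\tilde q_-$, the four possibilities are
\[
\begin{array}{c|c|l}
(\epsilon_+,\epsilon_-)&\text{limit of the ratio}&\text{relation between the finite parts}\\ \hline
(0,0)&u_m(\tilde a^\circ)/u_m(a^\circ)&(a^\circ,\tilde a^\circ)\text{ is an interlacing pair of dimension}<d\\
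(1,0)&z\,u_{m-1}(\tilde a^\circ)/u_m(a^\circ)&\tilde a^\circ\text{ is a hyperplane compression of }a^\circ\\
(0,1)&u_m(\tilde a^\circ)/u_{m-1}(a^\circ)&a^\circ\text{ is a hyperplane compression of }\tilde a^\circ\\
(1,1)&z\,u_{m-1}(\tilde a^\circ)/u_{m-1}(a^\circ)&(\tilde a^\circ,a^\circ)\text{ is an interlacing pair of dimension}<d
\end{array}
\]
The first and last limits lie in $\Sec$ by the induction hypothesis, and the other two by Lemma 1. In the second and last cases we also use $z/\Sec=\Sec$.

If no entry is infinite, some entry is zero, and we use a duality that exchanges $0$ and $\infty$. Let $A$ be invertible and let $V$ be the row space of $Z$. Almost surely $A$ is nondegenerate on $V$, so $\R^d$ is the $A$-orthogonal direct sum of $V$ and $A^{-1}V^\perp$. The form $A$ on the second summand is equivalent to the form $A^{-1}$ on $V^\perp$, which is a uniformly random subspace of dimension $d-M$. Counting positive directions gives
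\begin{equation}
u_M(A)=z^{\nu(A)-d+M}\,u_{d-M}(-A^{-1}).
\label{dual}
\end{equation}
If $\tilde A=A+vv^T$ is invertible as well, then
\[
-\tilde A^{-1}=-A^{-1}+\delta^{-1}(A^{-1}v)(A^{-1}v)^T,\qquad \delta=\det\tilde A/\det A .
\]
When $\delta>0$ we have $\nu(\tilde A)=\nu(A)$. The dual spectra form an interlacing pair, and by \eqref{dual} our ratio equals the ratio of that pair. When $\delta<0$ we have $\nu(\tilde A)=\nu(A)+1$. The dual spectra form an interlacing pair in the opposite order, and our ratio is $z$ divided by the ratio of that pair.

Pass to a subsequence on which $\delta$ has a constant sign and the dual spectra converge. Their limits are admissible for $d-M$, and one of them has an infinite entry. The case already treated, with $d-M$ in place of $M$, completes the proof. \hfill$\square$

\medskip
To pass from the boundary to the interior we need a differential equation. The one below holds because $\nu(ZAZ^T)$ depends only on the row space of $Z$. It is akin to Muirhead's equations for hypergeometric functions of a matrix argument~\cite{Muirhead}. For a fixed $v\ne0$ and small $c\in\R^d$, put $g_c=I+vc^T$.

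\medskip
\noindent\textbf{Lemma 3.} \emph{For every symmetric $A$, the function $U(c)=u_M(g_cAg_c^T)$ is smooth near $c=0$, and}
\begin{equation}
\nabla^2U(0)+(M+1)\,v\cdot\nabla U(0)=0,
\label{pde}
\end{equation}
\emph{where $\nabla^2$ is the Laplacian in $c$.}

\smallskip
\noindent\emph{Proof.} Both terms are homogeneous of degree two in $v$, so let $|v|=1$. Write $F(Z)=z^{\nu(ZAZ^T)}$ and $\xi=Zv$. We have $\det g_c=1+v\cdot c$ and $g_c^{-1}=I-vc^T/(1+v\cdot c)$. A change of variables gives $U(c)=\E F(Zg_c)=\E[F(Z)e^{\ell(c)}]$, with
\[
\ell(c)=-M\ln(1+v\cdot c)+\frac{\xi^TZc}{1+v\cdot c}-\frac{|\xi|^2|c|^2}{2(1+v\cdot c)^2}.
\]
As $F$ is bounded, we may differentiate under the integral to any order. At $c=0$,
\[
\nabla\ell=Z^T\xi-Mv,\qquad v\cdot\nabla\ell=|\xi|^2-M,\qquad\nabla^2\ell=M-(d+2)|\xi|^2 .
\]
The left side of \eqref{pde} is therefore
\begin{equation}
\E\Big[F(Z)\big(|Z^T\xi|^2-(d+M+1)|\xi|^2\big)\Big].
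\label{weight}
\end{equation}
Write $Z=T^{1/2}O$, where $T=ZZ^T$ and $O$ has orthonormal rows. The matrices $T$ and $O$ are independent, and $F(Z)=F(O)$. With $o=Ov$, the factor multiplying $F$ in \eqref{weight} equals $o^T[T^2-(d+M+1)T]\,o$. Now $\E T=d\,I$ and $\E T^2=[d(d+2)+(M-1)d]\,I=d(d+M+1)\,I$. Hence \eqref{weight} vanishes. \hfill$\square$

\medskip
We come to the maximum principle. On the set $\Omega$ of interlacing pairs with finite nonzero entries, define
\[
B(a,\tilde a)=\operatorname{Im}\big[\,\overline{u_M(a)}\;u_M(\tilde a)\big],\qquad
t(a,\tilde a)=\sum_i\ln|\tilde a_i|-\sum_i\ln|a_i| .
\]
Both functions are continuous, the first by \eqref{limit} with $q=0$. Both are unchanged when the two lists are multiplied by the same positive number. We claim that $B\ge0$ on $\Omega$. Suppose instead that $B$ takes a value $-2h<0$.

Call a pair \emph{normalized} if the smaller of two numbers, the $M$-th largest $|a_i|$ and the $M$-th largest $|\tilde a_i|$, equals $1$. Every pair in $\Omega$ can be normalized by scaling. In a normalized pair, both lists have at least $M$ entries of modulus $\ge1$. One list has at most $M-1$ entries of modulus $>1$, and by interlacing the other has at most $M$. All limits of normalized pairs are thus admissible.

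Let $\Omega_h$ be the set of normalized pairs with $B\le-h$. The function $B$ is the imaginary part of $u_M(\tilde a)/u_M(a)$ times the bounded factor $|u_M(a)|^2$. By Lemma 2, a limit of points of $\Omega_h$ can have no zero or infinite entry. So $\Omega_h$ is compact.

Choose $\varepsilon>0$ such that $\varepsilon t^2<h$ on $\Omega_h$, and let $(a,\tilde a)$ minimize
\[
J=B-\varepsilon t^2
\]
over $\Omega_h$. At this pair $J\le-2h$, and so $B<-h$. All nearby pairs of $\Omega$ can then be rescaled into $\Omega_h$. Hence $(a,\tilde a)$ is a local minimum of $J$ on $\Omega$. Realize it by matrices $A$ and $\tilde A=A+vv^T$. Here $v\ne0$, because $B\neq0$.

We deform the two matrices separately, to $g_cAg_c^T$ and $g_{\tilde c}\tilde Ag_{\tilde c}^T$, using this same vector $v$ in $g$. Let $U(c)$ and $\tilde U(\tilde c)$ be the corresponding values of $u_M$. The formulas defining $B$, $t$ and $J$ make sense for all small $(c,\tilde c)$, whether or not the spectra interlace. They give smooth functions
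\begin{equation}
B=\operatorname{Im}\big[\,\overline{U(c)}\;\tilde U(\tilde c)\big],\qquad
t=t(a,\tilde a)+2\ln(1+v\cdot\tilde c)-2\ln(1+v\cdot c).
\label{Bt}
\end{equation}
Let $\Cyc$ be the span of $v,Av,A^2v,\dots$. The matrices $A$ and $\tilde A$ preserve $\Cyc$ and $\Cyc^\perp$. They agree on $\Cyc^\perp$, and their spectra on $\Cyc$ interlace strictly. Two kinds of small deformation keep the pair of spectra in $\Omega$.

(a) Take $c,\tilde c\in\Cyc$, independently of each other. Only the blocks on $\Cyc$ change, and strict interlacing is an open condition.

(b) Take $c=\tilde c$. The two matrices then differ by $(g_cv)(g_cv)^T$.

Choose orthonormal coordinates in which the first $k=\dim\Cyc$ axes span $\Cyc$. Let $\partial_i$ and $\tilde\partial_i$ denote derivatives in $c_i$ and $\tilde c_i$, and set
\[
\mathcal D=\sum_{i\le k}\big(\partial_i^2+\tilde\partial_i^2\big)+\sum_{i>k}\big(\partial_i+\tilde\partial_i\big)^2+(M+1)\,v\cdot\big(\nabla+\tilde\nabla\big).
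\]
Each term differentiates along a line of type (a) or (b), on which $J$ has a local minimum at the origin. Consequently
\begin{equation}
\mathcal DJ(0,0)\ge0 .
\label{positive}
\end{equation}

On the other hand, $\mathcal D$ is the operator of \eqref{pde} acting on $c$, plus the same operator acting on $\tilde c$, plus the mixed terms $2\sum_{i>k}\partial_i\tilde\partial_i$. The first two parts annihilate $B$ at the origin, by Lemma 3. To treat the mixed terms, let $Q$ be the reflection equal to $I$ on $\Cyc$ and to $-I$ on $\Cyc^\perp$. It commutes with $A$, and $Qg_cQ=g_{Qc}$. Thus $U(Qc)=U(c)$, and so $\partial_iU(0)=0$ for $i>k$. It follows that $\mathcal DB(0,0)=0$.

By \eqref{Bt}, $t$ does not depend on the coordinates with $i>k$. The contributions of $c$ and $\tilde c$ to $\mathcal Dt(0,0)$ cancel, and both gradients of $t$ have length $2|v|$ at the origin. Hence $\mathcal D(t^2)(0,0)=16|v|^2$, and
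\[
\mathcal DJ(0,0)=-16\,\varepsilon|v|^2<0 .
\]
This contradicts \eqref{positive}, so $B\ge0$ on $\Omega$.

Together with \eqref{twosided}, this proves \eqref{sector} when $A$ and $A+vv^T$ are invertible. In general, replace $A$ by $A-sI$ and let $s\downarrow0$. For any symmetric $A$ we have $\nu(ZAZ^T-sZZ^T)\to\nu(ZAZ^T)$, so both values of $u_M$ converge. Their limits are nonzero by Lemma 1, and the ratio stays in $\Sec$. The induction is complete.

Theorem 2 now follows by letting $z$ vary. The polynomial $z\mapsto u_M(A)$ has degree at most $M$, nonnegative coefficients with sum $1$, and no zero in the upper half-plane. Its zeros are therefore real and nonpositive, and it equals $\prod_{j\le M}(1-p_j+p_jz)$ with uniquely determined ordered $p_j\in[0,1]$.

Put $\theta_A(z)=\sum_j\arg(1-p_j+p_jz)$. By \eqref{sector}, $\theta_{\tilde A}-\theta_A$ takes values in $[0,\pi]+2\pi\mathbb Z$. It is continuous on the upper half-plane and tends to $0$ as $z\to1$, so it takes values in $[0,\pi]$. Let $p\in(0,1)$ differ from all the parameters, and let $z\to1-1/p$. Then $\theta_A/\pi$ tends to $\#\{j:p_j(A)>p\}$, and we obtain
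\[
0\le\#\{j:p_j(\tilde A)>p\}-\#\{j:p_j(A)>p\}\le1 .
\]
This is \eqref{interlace}, and Theorem 2 is proved.

We return to PCA and prove Theorem 1. Write $\mathbf X=Z\Sigma^{1/2}$, with $Z$ standard Gaussian of size $M\times N$. Since $\mathbf X^T\mathbf X$ and $\mathbf X\mathbf X^T$ have the same nonzero eigenvalues, $N_+=\nu(Z\Sigma Z^T-N\zeta I_M)$. For $L\ge M$ apply Theorem 2 to
\[
A_L=\Sigma\oplus\Big(-\frac{N\zeta}L\,I_L\Big).
\]
The corresponding random matrix is $Z\Sigma Z^T-N\zeta\,Z'Z'^T/L$, with an independent standard Gaussian $Z'$ of size $M\times L$. As $L\to\infty$ it converges almost surely to $Z\Sigma Z^T-N\zeta I_M$, which is almost surely invertible. The positive indices therefore converge to $N_+$.

Any subsequential limit of the parameters $p_j(A_L)$ gives a factorization of $\E z^{N_+}$, and this factorization is unique. So the parameters converge. The variable $N_+$ never exceeds $K$, and it equals each of $0$ and $K$ with positive probability. Hence exactly $K$ of the limits are nonzero, and none equals $1$. This is \eqref{product}.

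A positive semidefinite matrix of rank $r$ is a sum of $r$ terms $vv^T$, so $r$ applications of \eqref{interlace} give \eqref{order}. Lowering $\zeta$ adds a positive semidefinite matrix to $A_L$, which gives the monotonicity in $\zeta$. Theorem 1 is proved.

For the Gaussian orthogonal ensemble, keep $N$ fixed and take $\Sigma=N\zeta(MI-\sqrt M H)^{-1}$, which is positive definite and increasing in $H$ for large $M$. Then $N_+=\nu\big((Z^TZ-MI)/\sqrt M+H\big)$. By the central limit theorem this converges in law to $\nu(G+H)$ as $M\to\infty$. The factorization and the monotonicity pass to the limit as before.

It remains to derive the Corollary. Part (i) is Newton's inequality for the real-rooted polynomial \eqref{product}. The first bound in (ii) is Platonov's local limit estimate, which holds in exactly this form for every sum of independent Bernoulli variables; see \cite{Pitman}. The second is Bernstein's inequality.

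In (iii), the upper bound is an equality for $n=0$ and $n=K$. For other $n$, choose $s$ so that the tilted law $\PP^{(s)}(m)\propto e^{sm}\PP_\Sigma(m)$ has mean $n$. Then $\PP_\Sigma(n)=e^{-\Psi(n)}\PP^{(s)}(n)$. By \eqref{product} the tilted law is again that of a sum of $K$ independent Bernoulli variables, so its variance is at most $K/4$. When such a sum has an integer mean, that integer is its mode (Darroch's rule; see \cite{Pitman}). Adding an independent variable uniform on $(0,1)$ thus produces a density bounded by $\PP^{(s)}(n)$. Its variance is at least $1/[12\,\PP^{(s)}(n)^2]$ and at most $K/4+1/12$. This gives the lower bound.

For (iv), consider two Bernoulli sums with laws $P,\tilde P$ that differ in one parameter, $p\le\tilde p$. If $R$ is the law of the sum of the other variables, Newton's inequality gives
\[
\tilde P(n+1)P(n)-\tilde P(n)P(n+1)=(\tilde p-p)\big[R(n)^2-R(n-1)R(n+1)\big]\ge0 .
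\]
So $P(n+1)/P(n)$ is nondecreasing in each parameter while all of them lie in $(0,1)$. By continuity, the left side above is nonnegative whenever one list of parameters in $[0,1]$ dominates the other. By \eqref{order}, $(\tilde p_1,\dots,\tilde p_K)$ dominates $(p_1,\dots,p_K)$. Also $(1,\dots,1,p_1,\dots,p_K)$, with $r$ ones, dominates $(\tilde p_1,\dots,\tilde p_K,0,\dots,0)$. These two comparisons give \eqref{mlr}.

For (v), the law of $N_+$ is continuous in $\zeta$, and hence so are the $p_j(\zeta)$. They are nonincreasing, with limits $1$ at $\zeta=0$ and $0$ at infinity. Take independent $\eta_j$ with $\mathrm{Prob}(\eta_j>N\zeta)=p_j(\zeta)$. The $n$-th largest of them exceeds $N\zeta$ with probability $\mathrm{Prob}(N_+\ge n)$, as does the $n$-th largest eigenvalue of $\mathbf W$.

To conclude, for centred real Gaussian data with any positive definite covariance, the number of principal components retained by a fixed threshold has the law of a sum of independent Bernoulli variables. Their parameters respond to rank-one perturbations exactly as the eigenvalues of a symmetric matrix do. This fixes the form of every likelihood in \eqref{bayes} at finite $M$ and $N$. It also shows that the null law of \cite{MV} calibrates the best possible test of $\Sigma=I$ against $\Sigma\succeq I$ based on $N_+$.

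Two questions are left open. We have not computed the $p_j$, nor the growth of $\Delta=\sum_jp_j(1-p_j)$ for general $\Sigma$, and it is natural to ask whether $\Delta\le\pi^{-2}\ln K+O(1)$ holds uniformly over all populations and thresholds. The interlacing \eqref{interlace} also suggests looking for a natural symmetric matrix with eigenvalues $p_j$, which would play the part of the missing determinantal kernel.

\end{document}
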